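\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[width=15.5cm,height=21cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\com}{\operatorname{com}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\tr}{\operatorname{tr}}

\title{Fixed laplacian eigenvalues of the cycles\\
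with linearly varying edge resistances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the cycle of order $n$ whose edge resistances (reciprocal weights) are $1+tv_s$, where $v\ne0$ is a real vector and $t$ is a parameter.
Grudsky, Maximenko and Soto-Gonz\'alez showed that if one edge varies, then $\lceil n/2\rceil$ laplacian eigenvalues do not depend on the parameter.
For every $n\ge3$ and any number of varying edges, we find all vectors $v$ that reach or exceed this count.
It is exceeded in only two situations.
Two opposite edges with opposite values of $v$ leave $n-1$ eigenvalues fixed.
Certain explicit configurations of four or six edges leave $n/2+n/(2q)-1$ eigenvalues fixed, where $q\ge3$ is odd and $4q$ divides $n$.
Thus, apart from the opposite pair, every such family moves at least one third of the eigenvalues, and the constant $1/3$ is sharp.
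We also prove partial analogs for an individual cycle with positive weights, $k$ of which differ from $1$.
If its total resistance is not $n$, or if $n$ is prime, then it shares at most $n/2+C_k$ eigenvalues with the unweighted cycle.

\medskip
\textbf{Keywords}: laplacian matrix, weighted cycle, periodic Jacobi matrix, closed gap, transfer matrix, noncrossing partition.

\medskip
\textbf{Mathematics Subject Classification (2020)}: 05C50, 15A18, 47B36, 05A18.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $n\ge3$. We number the vertices and the edges of the cycle of order $n$ by the residues $s$ modulo $n$.
The edge $s$ joins the vertices $s$ and $s+1$, and has weight $w_s>0$ and resistance $1/w_s$.
Figure~\ref{fig:twelve} shows an example.
The laplacian matrix $L_w$ acts by
\[
(L_wu)_s=w_{s-1}(u_s-u_{s-1})+w_s(u_s-u_{s+1}).
\]
We write $L_\one$ when all weights are $1$.
Its eigenvalues are $g(2\pi j/n)$, $0\le j<n$, where $g(x)\eqdef2-2\cos x$.
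They are double, except for $0$ and, if $n$ is even, $4$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\foreach \j in {0,...,11} {
  \node (N\j) at (\j*30:2.2cm) [draw,circle,inner sep=0pt,minimum size=5.5mm] {$\scriptstyle\j$};
}
\foreach \j/\k in {1/2,2/3,4/5,6/7,7/8,9/10,10/11,11/0} {\draw (N\j) -- (N\k);}
\foreach \j/\k in {0/1,3/4,5/6,8/9} {\draw[very thick] (N\j) -- (N\k);}
\node at (15:2.45cm) {$\al$};
\node at (105:2.45cm) {$\be$};
\node at (165:2.45cm) {$\al$};
\node at (255:2.45cm) {$\be$};
\end{tikzpicture}
\caption{The thin edges have weight $1$. Whenever $1/\al+1/\be=2$, the laplacian spectrum contains $0,1,1,2,2,3,3$.\label{fig:twelve}}
\end{figure}

Grudsky, Maximenko and Soto-Gonz\'alez~\cite{GMS2022} studied the cycle in which a single edge has weight $\al\in(0,1)$.
By their Theorem~1, the $\lceil n/2\rceil$ eigenvalues with odd numbers are independent of $\al$.
These are known exactly, while the others are found by iterations or asymptotic expansions.
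The sequel~\cite{GMS2023} obtains the same count for $\al<0$.
We ask whether a larger part of the spectrum can be kept fixed when several edges vary together.

Given $v\in\bR^n\setminus\{0\}$, we define the weights $w(t)$ by
\begin{equation}\label{eq:family}
\frac1{w_s(t)}=1+tv_s,
\end{equation}
where $t$ runs through the interval on which all right-hand sides are positive.
The family of~\cite{GMS2022} is obtained by taking for $v$ a vector of the canonical basis and putting $t=1/\al-1$.
Every weighted cycle belongs to a family of the form~\eqref{eq:family}.
Denote by $\mult(\la,L)$ the multiplicity of $\la$ as an eigenvalue of $L$, and put
\[
\fix(v)\eqdef\sum_\la\min_t\,\mult(\la,L_{w(t)}),\qquad
\com(w)\eqdef\sum_\la\min\{\mult(\la,L_w),\mult(\la,L_\one)\}.
\]
So $\fix(v)$ counts the eigenvalues that do not depend on $t$, and $\com(w)$ counts the eigenvalues common to $L_w$ and $L_\one$.
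We will see that $\com(w(t))=\fix(v)$ for all but finitely many $t$.

The usual source of fixed eigenvalues is the edge principle~\cite{Merris1998} (see also~\cite{CK2023}): an eigenvector with equal values at the two ends of an edge is not affected by the weight of that edge.
It accounts for the fixed half of the spectrum in~\cite{GMS2022,GMS2023}, and for the same phenomenon in cycles with one added edge~\cite[Section~6]{OMP2026}.
On the cycle it protects at most one copy of each double eigenvalue.
To keep both copies, one has to keep a gap of a periodic Jacobi matrix closed and at the same place.
Arroyo, Castro and Fillman~\cite{ACF2024} estimate how many gaps of a periodic discrete Schr\"odinger operator can be closed, wherever they lie, and construct potentials with many closed gaps.
Our two-edge example is a laplacian counterpart of such constructions, and we do not claim its mechanism as new.
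To our knowledge, the examples with four and six edges and the upper bounds below have not appeared before.

We find all $v$ with $\fix(v)\ge\lceil n/2\rceil$.
The count of~\cite{GMS2022} turns out to be optimal for odd $n$.
For even $n$, a pair of opposite edges gives $n-1$.
Apart from this pair, the count of~\cite{GMS2022} can be improved exactly when $n$ is divisible by $4$ and is not a power of $2$, and the best proportion is $2/3$.

The proof has two stages.
First, a double eigenvalue is fixed if and only if a certain cyclic word cancels completely.
This is an elementary instance of the free product structure of matrix groups over polynomial rings~\cite{Nagao1959}.
Second, each complete cancellation partitions the arcs between the varying edges; this partition is the Kreweras complement~\cite{Kreweras1972} of a noncrossing partition.
The key point is that the partitions for two coprime frequencies must form exactly two trees.

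Section~\ref{sec:main} contains the statements.
They are proved in Section~\ref{sec:transfer} (transfer matrices), Section~\ref{sec:words} (cyclic words), Section~\ref{sec:coprime} (coprime frequencies), Section~\ref{sec:exceptional} (exceptional configurations) and Section~\ref{sec:individual} (individual weights).
Section~\ref{sec:examples} gives examples and says what remains open.

\section{Main results}\label{sec:main}

Let $0\le s_1<\dots<s_k<n$ be the edges where $v$ does not vanish, and put $s_{k+1}\eqdef s_1+n$.
We describe $v$ by its \emph{amplitudes} and \emph{distances}
\[
a_i\eqdef v_{s_i},\qquad d_i\eqdef s_{i+1}-s_i\qquad(1\le i\le k).
\]
Two edges are \emph{opposite} if their numbers differ by $n/2$.

We say that $v$ has \emph{type $A$} if $k=2$, the two edges are opposite, and $a_2=-a_1$.

Let $q\ge3$ be odd.
We say that $v$ has \emph{type $B_q$} if $n=4q\ell$ for an integer $\ell$, the amplitudes satisfy $a_{i+1}=-a_i$, and, up to a rotation and a reflection of the cycle, one of the following holds with integers $b$, $c$:
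\begin{align}
k=4,\quad d&=\ell\,(q,\ 2b,\ q,\ 2q-2b),
&&0<b<q,\quad\gcd(b,q)=1;\label{eq:four}\\
k=6,\quad d&=\ell\,(q,\ 2b,\ q-2c,\ q,\ 2c,\ q-2b),
&&0<b,c<\tfrac q2,\quad\gcd(b,c,q)=1.\label{eq:six}
\end{align}
In both types the varying weights alternate between two values $\al$ and $\be$ with $1/\al+1/\be=2$.
Figure~\ref{fig:twelve} has type $B_3$.

\begin{thm}[families that fix more than half of the spectrum]\label{thm:examples}
If $v$ has type $A$, then $\fix(v)=n-1$, and the remaining eigenvalue is $4\al^2/(2\al-1)$, where $\al=w_{s_1}(t)$.
If $v$ has type $B_q$, then
\[
\fix(v)=\frac n2+\frac n{2q}-1.
\]
\end{thm}

The number $4\al^2/(2\al-1)$ occurs in~\cite{GMS2022,GMS2023} as the limit of an outlier eigenvalue.
Here it is an exact eigenvalue for every even $n$.

\begin{thm}[all other families]\label{thm:classification}
Let $n\ge3$ and $v\in\bR^n\setminus\{0\}$.
If $v$ has neither type $A$ nor any type $B_q$, then
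\[
\fix(v)\le\lceil n/2\rceil.
\]
Equality holds exactly in the following cases:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $k=1$;
\item $k=2$, the edges are opposite, and $a_1+a_2\ne0$;
\item $k=3$, and two of the edges are opposite and have amplitudes with zero sum.
\end{enumerate}
\end{thm}

\begin{cor}[sharp lower bound for the number of moving eigenvalues]\label{cor:sharp}
If $4$ divides $n$ and $n$ is not a power of $2$, then the maximum of $\fix(v)$ over all $v\ne0$ not of type $A$ is
\[
\frac n2+\frac n{2p}-1,
\]
where $p$ is the least odd prime factor of $n$.
For all other $n\ge3$ this maximum is $\lceil n/2\rceil$.
In particular, $n-\fix(v)\ge n/3$ unless $v$ has type $A$, and the value $n/3+1$ is attained whenever $12$ divides $n$.
\end{cor}

These results apply to $\com(w(t))$ for all but finitely many members of each family.
The next theorem is less precise, but it concerns an individual matrix.

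\begin{thm}[individual weights]\label{thm:individual}
Let $n\ge3$, and let $w$ be positive weights, exactly $k\ge1$ of which differ from $1$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $\sum_s1/w_s\ne n$, or if $n$ is prime, then $\com(w)\le n/2+C_k$, where $C_k$ depends only on $k$.
\item If the vector $v$ with components $v_s=1/w_s-1$ does not have type $A$, then some double eigenvalue of $L_\one$ is not a double eigenvalue of $L_w$, and
\[
n-\com(w)\ge\frac{n}{k\,2^k}-1.
\]
\end{enumerate}
\end{thm}

Part (a) applies whenever the $k$ modified weights lie in $(0,1)$, which is the range of~\cite{GMS2022}.

\section{Transfer matrices}\label{sec:transfer}

For $y\ne0$ we define
\[
N(y)\eqdef\begin{bmatrix}1&y^{-1}\\-y&-1\end{bmatrix}
=\begin{bmatrix}1\\-y\end{bmatrix}\begin{bmatrix}1&y^{-1}\end{bmatrix}.
\]
The second form shows that $N(y)^2=0$ and, with the convention $y_{m+1}\eqdef y_1$, that
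\begin{align}
N(y_m)\cdots N(y_1)&=\prod_{i=1}^{m-1}\Bigl(1-\frac{y_i}{y_{i+1}}\Bigr)
\begin{bmatrix}1\\-y_m\end{bmatrix}\begin{bmatrix}1&y_1^{-1}\end{bmatrix},\label{eq:product}\\
\tr\bigl(N(y_m)\cdots N(y_1)\bigr)&=\prod_{i=1}^{m}\Bigl(1-\frac{y_i}{y_{i+1}}\Bigr).\label{eq:trace}
\end{align}
For $z\notin\{0,-1\}$ we put
\begin{equation}\label{eq:M}
M(z,t)\eqdef\bigl(I+t\tau a_kN(y_k)\bigr)\cdots\bigl(I+t\tau a_1N(y_1)\bigr),
\qquad \tau\eqdef\frac{z-1}{z+1},\quad y_i\eqdef z^{2s_i}.
\end{equation}
This matrix has determinant $1$.

\begin{prop}[multiplicities]\label{prop:mult}
Let $z^n=1$, $z\ne\pm1$, and $\la=2-z-z^{-1}$. Then
\[
\mult(\la,L_{w(t)})=\dim\ker(M(z,t)-I).
\]
\end{prop}

\begin{proof}
For an $n$-periodic sequence $u$, put $\phi_s\eqdef w_s(t)(u_{s+1}-u_s)$.
The equation $L_{w(t)}u=\la u$ reads $\phi_{s-1}-\phi_s=\la u_s$, and it implies
\begin{equation}\label{eq:flux}
\phi_{s+1}+\phi_{s-1}=\bigl(2-\la(1+tv_s)\bigr)\phi_s.
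\end{equation}
Conversely, since $\la\ne0$, every $n$-periodic solution of~\eqref{eq:flux} comes from exactly one element of the eigenspace, namely $u_s=(\phi_{s-1}-\phi_s)/\la$.
So we have to find the dimension of the space of these solutions.

Given any solution of~\eqref{eq:flux} on $\bZ$, define $X_s$ and $Y_s$ by requiring that $\phi_r=X_sz^r+Y_sz^{-r}$ for $r=s-1$ and $r=s$.
The increments $\Delta X=X_{s+1}-X_s$ and $\Delta Y=Y_{s+1}-Y_s$ satisfy
\[
z^s\Delta X+z^{-s}\Delta Y=0,\qquad
z^{s+1}\Delta X+z^{-s-1}\Delta Y=-\la tv_s\phi_s.
\]
As $-\la/(z-z^{-1})=\tau$, we get
\[
\begin{bmatrix}X_{s+1}\\Y_{s+1}\end{bmatrix}
=\bigl(I+t\tau v_sN(z^{2s})\bigr)\begin{bmatrix}X_s\\Y_s\end{bmatrix}.
\]
Since $z^n=1$, the solution is $n$-periodic if and only if $(X_n,Y_n)=(X_0,Y_0)$.
\end{proof}

\begin{lem}\label{lem:ends}
The number $0$ is a simple eigenvalue of $L_{w(t)}$ for every $t$.
If $n$ is even, then $4$ is an eigenvalue for only finitely many $t$.
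\end{lem}

\begin{proof}
The first statement holds because the graph is connected.
For the second, take a small $t\ne0$ with $t\sum_sv_s\le0$.
We have $w_s(t)\ge1-tv_s$, with strict inequality when $v_s\ne0$.
Hence the Rayleigh quotient of the vector $[(-1)^s]_s$, which is $\frac4n\sum_sw_s(t)$, exceeds $4$.
So the largest eigenvalue exceeds $4$, and by continuity the others are less than $4$.
Thus the rational function $t\mapsto\det(4I-L_{w(t)})$ is not identically zero.
\end{proof}

\section{Reduction to cyclic words}\label{sec:words}

For an integer $j$, take $z=\exp(2\pi\ii j/n)$ and $y_i=z^{2s_i}$, and form the cyclic word
\[
W_j\eqdef(y_1,a_1)(y_2,a_2)\cdots(y_k,a_k).
\]
We call $y_i$ the \emph{label} of the $i$th letter.
The last letter is a neighbor of the first.
A \emph{step} takes two neighboring letters $(y,a)$ and $(y,a')$ with the same label.
If $a+a'\ne0$, it replaces them by the letter $(y,a+a')$, and we call it a \emph{merger}.
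If $a+a'=0$, it deletes both, and we call it a \emph{cancellation}.
Steps preserve the sum of the amplitudes, and all amplitudes remain nonzero.

\begin{prop}[fixed eigenvalues and reduced words]\label{prop:words}
Let $1\le j<n/2$ and $\la=g(2\pi j/n)$.
Apply steps to $W_j$, in any order, until none is possible, and let $m$ be the number of remaining letters.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $m=0$, then $\la$ is a double eigenvalue of $L_{w(t)}$ for every $t$.
\item If $m=1$, then $\la$ is a simple eigenvalue for every $t\ne0$.
\item If $m\ge2$, then $\la$ is an eigenvalue for only finitely many $t$.
\end{enumerate}
\end{prop}

\begin{proof}
A cyclic shift of the factors in~\eqref{eq:M} conjugates the product.
Moreover,
\[
\bigl(I+t\tau aN(y)\bigr)\bigl(I+t\tau a'N(y)\bigr)=I+t\tau(a+a')N(y).
\]
Therefore $M(z,t)$ is conjugate to the product associated with the final word.
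For $m=0$ this product is $I$.
For $m=1$ and $t\ne0$ it is unipotent and different from $I$.
For $m\ge2$ its trace is a polynomial in $t$ of degree exactly $m$, by~\eqref{eq:trace}, because neighboring labels are distinct.
Then the trace equals $2$ for only finitely many $t$.
Now apply Proposition~\ref{prop:mult}.
\end{proof}

In particular, which of the three cases occurs does not depend on the order of the steps.
Together with Lemma~\ref{lem:ends}, the proposition also shows that $\com(w(t))=\fix(v)$ for all but finitely many $t$.

\begin{lem}\label{lem:one}
The word $W_1$ reduces to the empty word if and only if $v$ has type $A$.
It reduces to one letter if and only if one of the cases \textup{(i)--(iii)} of Theorem~\ref{thm:classification} holds.
In each of these situations the same reduction is valid for every $W_j$.
\end{lem}

\begin{proof}
Two labels of $W_1$ coincide if and only if the edges are opposite, and opposite edges have equal labels in every $W_j$.
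Suppose that two opposite edges are neighbors in the word.
Then one of the two open half-cycles between them contains no varying edge, so there is no second opposite pair.
Thus $W_1$ admits at most one step.
The possibilities of no step, one merger and one cancellation give the listed cases.
\end{proof}

\begin{prop}[the case of nonzero sum]\label{prop:nonzero}
If $\sum_sv_s\ne0$, then $\fix(v)\le\lceil n/2\rceil$, with equality exactly in the cases \textup{(i)--(iii)}.
\end{prop}

\begin{proof}
No $W_j$ reduces to the empty word.
Hence $\fix(v)\le1+\lfloor(n-1)/2\rfloor=\lceil n/2\rceil$.
Equality means that $W_j$ reduces to one letter for all $1\le j<n/2$, and Lemma~\ref{lem:one} applies.
\end{proof}

In the rest of this section and in Section~\ref{sec:coprime} we assume that $\sum_sv_s=0$.
Then no word reduces to one letter.
We call an integer $j$ \emph{good} if $W_j$ can be reduced to the empty word.
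Put
\[
\ga_i\eqdef\frac{2d_i}{n},\qquad \ga(F)\eqdef\sum_{i\in F}\ga_i\quad(F\subseteq\{1,\dots,k\}),
\]
and let $D$ be the least common denominator of $\ga_1,\dots,\ga_k$.
Then $D$ divides $n$, and
\begin{equation}\label{eq:gamma}
\ga_i>0,\qquad \ga_1+\dots+\ga_k=2,\qquad y_{i+1}/y_i=\exp(2\pi\ii j\ga_i),
\end{equation}
with indices modulo $k$.
The available steps depend only on the amplitudes and on which labels coincide.
So~\eqref{eq:gamma} yields two properties:
\begin{equation}\label{eq:good}
\text{multiples of a good integer are good;}\qquad
\text{$j$ is good}\iff\text{$\gcd(j,D)$ is good.}
\end{equation}

Let $\rho$ be the proportion of good residues modulo $D$.
The integer $0$ is good, and so is $n/2$ for even $n$, because in these cases all labels are $1$.
Also, $j$ is good if and only if $n-j$ is good.
By Lemma~\ref{lem:ends} and Proposition~\ref{prop:words},
\begin{equation}\label{eq:count}
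\fix(v)=1+2\,\#\{\text{good }j\colon 1\le j<n/2\}=
\begin{cases}\rho n,&n\text{ odd},\\ \rho n-1,&n\text{ even}.\end{cases}
\end{equation}

\section{Coprime frequencies}\label{sec:coprime}

Let $j\ge1$ be good, and fix a reduction of $W_j$ to the empty word.
We attach a set of indices to each space between neighboring letters.
Initially, the space between the letters $i$ and $i+1$ carries $\{i\}$.
At each step the space between the two letters involved disappears, and we declare its set a \emph{$j$-face}.
If the step is a cancellation and some letters remain, then the two adjacent spaces become one space, which carries the union of their sets.
In the final step, which cancels the last two letters, the sets of both spaces are declared $j$-faces.
The $j$-faces form a partition of $\{1,\dots,k\}$ into nonempty sets.

\begin{lem}\label{lem:faces}
Every $j$-face $F$ satisfies $j\ga(F)\in\bZ$.
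There are at least $k/2+1$ such faces, with equality if and only if the reduction has no mergers.
\end{lem}

\begin{proof}
By~\eqref{eq:gamma} and induction on the steps, the quotient of the labels on the two sides of a space carrying $F$ is $\exp(2\pi\ii j\ga(F))$.
When $F$ is declared a face, these labels are equal.
This proves the first claim.
If there are $r$ mergers, then there are $(k-r)/2$ cancellations, and the number of faces is $r+(k-r)/2+1=k/2+1+r/2$.
\end{proof}

\begin{lem}[two trees]\label{lem:trees}
Let $h$ and $h'$ be coprime good positive integers, with fixed reductions.
Let $\Gamma$ be the bipartite multigraph whose two vertex classes are the $h$-faces and the $h'$-faces, and whose edge $i$, for $1\le i\le k$, joins the two faces containing $i$. Then:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $\Gamma$ has exactly two components, both are trees, and the edge set $E$ of each has $\ga(E)=1$;
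\item neither reduction has mergers;
\item $D$ divides $hh'$.
\end{enumerate}
\end{lem}

\begin{proof}
The edge set $E$ of a component is a union of $h$-faces and also a union of $h'$-faces.
Hence $h\ga(E)$ and $h'\ga(E)$ are integers, so $\ga(E)$ is a positive integer.
Since $\sum_i\ga_i=2$, there are at most two components.
On the other hand, $\Gamma$ has $k$ edges and, by Lemma~\ref{lem:faces}, at least $k+2$ vertices.
A multigraph with $k$ edges and $r$ components has at most $k+r$ vertices, with equality only for forests.
So all these inequalities are equalities, which proves (a) and (b).

To prove (c), remove the edge $i$ from its tree and take one of the two resulting subtrees.
Add the numbers $\ga(F)$ over its $h$-faces and subtract them over its $h'$-faces.
Every edge of the subtree cancels, and the result is $\pm\ga_i$.
Hence $hh'\ga_i\in\bZ$.
\end{proof}

We will use (c) in the following form: \emph{two coprime good divisors of $D$ have product $D$}.

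\begin{prop}[proportion of good frequencies]\label{prop:density}
Suppose that $\sum_sv_s=0$ and that $v$ does not have type $A$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $2$ and some odd integer are good, then $D=2q$, where $q\ge3$ is odd and good, and $\rho=\frac12+\frac1{2q}$.
\item Otherwise, $\rho\le\frac12$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:one}, the integer $1$ is not good.

(a) The number $\gcd(2,D)$ is good, so $D$ is even.
If $j$ is odd and good, then $2$ and $\gcd(j,D)$ are coprime good divisors of $D$, whence $\gcd(j,D)=D/2$.
Thus $q\eqdef D/2$ is odd and good, and $q\ne1$.
By~\eqref{eq:good}, the good integers are exactly the even ones and the odd multiples of $q$.

(b) If $2$ is good and no odd integer is good, then $\rho=1/2$.
Suppose now that $2$ is not good.
Let $P$ be the set of residues $j$ modulo $D$ such that both $j$ and $j+1$ are good, and let $Q$ be the set of those for which neither is good.
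Counting the good members of all pairs $(j,j+1)$ gives
\[
2\rho D=D+\#P-\#Q.
\]
It suffices to show that $j\mapsto3j+1$ maps $P$ injectively into $Q$.

For $j\in P$, the numbers $h_0\eqdef\gcd(j,D)$ and $h_1\eqdef\gcd(j+1,D)$ are coprime and good, so $h_0h_1=D$.
The pair $(3j+1,3j+2)$ is congruent to $(1,2)$ modulo $h_0$ and to $(-2,-1)$ modulo $h_1$.
Therefore $\gcd(3j+1,D)$ and $\gcd(3j+2,D)$ belong to $\{1,2\}$, and $3j+1\in Q$.

Let $j'\in P$ satisfy $3j'\equiv3j\pmod D$, and let $h_0'$, $h_1'$ be the corresponding divisors.
Modulo $\gcd(h_0,h_1')$ we have $j\equiv0$ and $j'\equiv-1$, so this number divides $3$.
Likewise, $\gcd(h_0',h_1)$ divides $3$.
They cannot both equal $3$, because $h_0$ and $h_1$ are coprime.
By symmetry we may assume that $\gcd(h_0,h_1')=1$.
Then $h_0h_1'=D$, so $h_1'=h_1$ and $h_0'=h_0$.
Thus $j'\equiv j$ modulo $h_0$ and modulo $h_1$, hence modulo $D$.
\end{proof}

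\section{Exceptional configurations}\label{sec:exceptional}

\begin{prop}\label{prop:shape}
In case \textup{(a)} of Proposition~\ref{prop:density}, the vector $v$ has type $B_q$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:trees} with $h=2$ and $h'=q$.
Both reductions consist of cancellations, so $k$ is even.
There are $k/2+1$ two-faces, each with $\ga(F)\ge1/2$, hence $k\le6$.
If $k=2$, the two-faces are $\{1\}$ and $\{2\}$, and $D$ divides $2$, which is false.

\medskip
\emph{The case $k=4$.}
Cancelling the pairs of letters $(1,2)$ and $(3,4)$ gives the faces $\{1\},\{3\},\{2,4\}$.
The only other possibility is to cancel $(2,3)$ and $(4,1)$, which gives $\{2\},\{4\},\{1,3\}$.
The reductions for $2$ and $q$ use different pairings, since otherwise $\Gamma$ would have three components.
Hence $a_{i+1}=-a_i$, and after a rotation the first pairing corresponds to $2$.
The components of $\Gamma$ have edge sets $\{1,3\}$ and $\{2,4\}$, so $\ga_1+\ga_3=\ga_2+\ga_4=1$.
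By Lemma~\ref{lem:faces}, for some integer $b$,
\begin{equation}\label{eq:gamma4}
(\ga_1,\dots,\ga_4)=\Bigl(\frac12,\ \frac bq,\ \frac12,\ 1-\frac bq\Bigr).
\end{equation}

\emph{The case $k=6$.}
We take indices modulo $6$.
If the first step cancels the letters $(i,i+1)$, then the other four can be paired in two ways:
\[
\begin{array}{c|l|l}
 &\text{cancelled pairs}&\text{faces}\\\hline
S_i&(i,i+1),\ (i+2,i+3),\ (i+4,i+5)&\{i\},\{i+2\},\{i+4\},\{i+1,i+3,i+5\}\\
R_i&(i,i+1),\ (i+3,i+4),\ (i+2,i+5)&\{i\},\{i+3\},\{i+1,i+5\},\{i+2,i+4\}
\end{array}
\]
Notice that $R_{i+3}=R_i$.
Every face consists of indices of the same parity.
So the components of $\Gamma$ are formed by the odd indices and by the even indices, and each has $\ga(E)=1$.

The reduction for $2$ is not of the form $S_i$, because three two-faces in one component would give $\ga(E)\ge3/2$.
After a rotation it is $R_1$.
Each of its four faces then has $\ga(F)=1/2$:
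\[
\ga_1=\ga_4=\ga_2+\ga_6=\ga_3+\ga_5=\tfrac12.
\]
As $q$ is odd, neither $\{1\}$ nor $\{4\}$ is a $q$-face.
This excludes $R_1$ and every $S_i$, so the reduction for $q$ is $R_2$ or $R_3$.
The reflection that sends $\ga_i$ to $\ga_{2-i}$ preserves $R_1$ and interchanges $R_2$ and $R_3$, so we may take $R_2$.
The pairs of $R_1$ and $R_2$ together force $a_{i+1}=-a_i$.
Since $\{2\}$ and $\{5\}$ are $q$-faces, for some integers $b$ and $c$,
\begin{equation}\label{eq:gamma6}
(\ga_1,\dots,\ga_6)=\Bigl(\frac12,\ \frac bq,\ \frac12-\frac cq,\ \frac12,\ \frac cq,\ \frac12-\frac bq\Bigr).
\end{equation}

In both cases $d_1=n/4$ is an integer and $q$ divides $n$, so $n=4q\ell$.
Multiplying~\eqref{eq:gamma4} and~\eqref{eq:gamma6} by $n/2$ gives~\eqref{eq:four} and~\eqref{eq:six}.
The inequalities for $b$ and $c$ follow from $\ga_i>0$, and the coprimality conditions from $D=2q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
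For type $A$ every integer is good, by Lemma~\ref{lem:one}, and~\eqref{eq:count} gives $\fix(v)=n-1$.
The fixed eigenvalues are those of $L_\one$ other than $4$.
The two varying weights are $\al$ and $\be=\al/(2\al-1)$.
Since $\tr L_w=2\sum_sw_s$, the remaining eigenvalue is $4+2(\al+\be-2)=4\al^2/(2\al-1)$.

For type $B_q$ the numbers $\ga_i$ are given by~\eqref{eq:gamma4} or~\eqref{eq:gamma6}, so $D=2q$.
For $k=4$, the pairs $(1,2)$, $(3,4)$ cancel in $W_2$, and the pairs $(2,3)$, $(4,1)$ cancel in $W_q$.
For $k=6$, the pairs of $R_1$ cancel in $W_2$, and those of $R_2$ cancel in $W_q$.
Thus $2$ and $q$ are good, and the formula follows from Proposition~\ref{prop:density}(a) and~\eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Proposition~\ref{prop:nonzero} covers the vectors with $\sum_sv_s\ne0$, which include the cases (i)--(iii).
If $\sum_sv_s=0$, then Propositions~\ref{prop:density} and~\ref{prop:shape} give $\rho\le1/2$, and~\eqref{eq:count} yields $\fix(v)<\lceil n/2\rceil$.
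\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Vectors of type $B_q$ exist exactly when $4q$ divides $n$; take $b=1$ in~\eqref{eq:four}.
For them $\fix(v)\ge n/2+1$, and the least possible $q$ gives the largest value.
Finally, neither $\lceil n/2\rceil$ nor $n/2+n/(2q)-1$ exceeds $2n/3$.
\end{proof}

\section{Individual weights}\label{sec:individual}

In this section $w\ne\one$ is a fixed vector of positive weights, $v_s=1/w_s-1$, and $t=1$.

\begin{prop}[uniqueness of the opposite pair]\label{prop:unique}
If every double eigenvalue of $L_\one$ is a double eigenvalue of $L_w$, then $v$ has type $A$.
\end{prop}

\begin{proof}
If $n$ is odd, then $L_w$ and $L_\one$ have the same spectrum.
Write $w_s=1+u_s$.
The equality of the traces gives $\sum_su_s=0$, and then
\[
0=\tr L_w^2-\tr L_\one^2=\sum_s(u_{s-1}+u_s)^2+2\sum_su_s^2.
\]
This contradicts $w\ne\one$. So $n=2m$ with $m\ge2$.

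Fix $s$, and let $\phi$ be the solution of~\eqref{eq:flux} with $\phi_s=0$ and $\phi_{s+1}=1$, so that $\phi_{s-1}=-1$.
The values $\phi_{s\pm m}$ are polynomials in $\la$ of degree $m-1$.
Summing~\eqref{eq:flux} twice, we get
\[
\pm\phi_{s\pm m}=m-\la\sum_{i=1}^{m-1}i(m-i)(1+v_{s\pm i})+O(\la^2).
\]
At each of the $m-1$ double eigenvalues all solutions of~\eqref{eq:flux} are $n$-periodic.
So the polynomial $\phi_{s+m}-\phi_{s-m}$ vanishes at these points, and it equals $2m$ at $\la=0$.
These conditions determine it, and they also hold for $v=0$.
Comparing the coefficients of $\la$, we obtain
\[
H_s\eqdef\sum_{i=1}^{m-1}i(m-i)\,\sigma_{s+i}=0,\qquad\text{where }\sigma_s\eqdef v_s+v_{s+m}.
\]
The sequence $\sigma$ has period $m$.
Summing the equations $H_s=0$ over a period gives $\sum_{r=0}^{m-1}\sigma_r=0$.
Hence
\[
0=H_{s+1}-2H_s+H_{s-1}=2m\sigma_s-2\sum_{r=0}^{m-1}\sigma_r=2m\sigma_s.
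\]
Thus $v_{s+m}=-v_s$, and $|v_s|<1$ because the weights are positive.

Put $\eps_s\eqdef v_s^2/(1-v_s^2)\ge0$.
Then $w_sw_{s+m}=1+\eps_s$ and $w_s+w_{s+m}=2(1+\eps_s)$.
The spectrum of $L_w$ is that of $L_\one$ with $4$ replaced by some number $\mu$.
By the matrix-tree theorem, the product of the nonzero eigenvalues of $L_w$ is $n\bigl(\prod_sw_s\bigr)\sum_s1/w_s=n^2\prod_sw_s$.
Computing $\mu$ from the trace and from this product, we find
\[
1+\sum_{s=0}^{m-1}\eps_s=\frac\mu4=\prod_{s=0}^{m-1}(1+\eps_s).
\]
So only one of $\eps_0,\dots,\eps_{m-1}$ is nonzero.
\end{proof}

We need two published results.
A \emph{torsion coset} in $(\bC^*)^k$ is a translate of a connected algebraic subgroup, possibly trivial, by a point whose coordinates are roots of unity.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Let $k\ge2$. The zero set in $(\bC^*)^k$ of a complex polynomial of total degree $d\ge1$ contains at most $c_1(k)\,d^{c_2(k)}$ maximal torsion cosets~\cite[Theorem~1.1]{AS2012}.
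These cosets cover all the zeros whose coordinates are roots of unity.
\item\label{F2} Suppose that a Laurent polynomial with at most $T$ terms does not vanish at all the $n$th roots of unity simultaneously.
Then it is nonzero at $n/T$ or more of them~\cite{DS1989}.
If $n$ is prime, it vanishes at no more than $T-1$ of them~\cite{Tao2005}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:individual}]
Write $M=M(z,1)$.
Among the $n$th roots of unity $z\ne\pm1$, let $Z$ be the number of those with $M=I$, and $Z'$ the number of the others.
Each double eigenvalue of $L_\one$ corresponds to two such roots, so Proposition~\ref{prop:mult} gives
\begin{equation}\label{eq:Z}
\com(w)\le\frac n2+1+\frac Z2,\qquad n-\com(w)\ge\frac{Z'}2.
\end{equation}
For these $z$, the number $\tau$ is purely imaginary and every factor in~\eqref{eq:M} has the form
$\left[\begin{smallmatrix}X&\overline Y\\Y&\overline X\end{smallmatrix}\right]$.
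The product has the same form.
Hence $M=I$ if and only if $M_{11}=1$ and $M_{21}=0$.

Put $x_i\eqdef y_i/y_{i+1}=z^{-2d_i}$ for $1\le i<k$.
Expand~\eqref{eq:M} by~\eqref{eq:product}, using $y_i/y_l=x_i\cdots x_{l-1}$ for $i<l$.
This gives
\[
M_{11}-1=\frac{\tau\,\Phi(z,x)}{(z+1)^{k-1}},\qquad
M_{21}=\frac{\tau\,y_k\,\Psi(z,x)}{(z+1)^{k-1}},
\]
where $\Phi$ and $\Psi$ are polynomials of degree at most $k-1$ in $z$ and at most $1$ in each $x_i$.
Each has at most $T\eqdef k2^{k-1}$ terms.
The products of two or more matrices $N(y_i)$ contribute multiples of $z-1$ to $\Phi$.
Therefore, identically in $x$,
\begin{equation}\label{eq:Phi}
\Phi(1,x)=2^{k-1}\sum_sv_s.
\end{equation}

Suppose that $v$ does not have type $A$.
The first claim of (b) is Proposition~\ref{prop:unique}.
It shows that, after the substitution $x_i=z^{-2d_i}$, either $\Phi$ or $\Psi$ is nonzero at some $n$th root of unity.
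By~\ref{F2}, $Z'\ge n/T-2$, and~\eqref{eq:Z} completes the proof of (b).
If $n$ is prime, then $v$ cannot have type $A$, and~\ref{F2} gives $Z\le T-1$.
This proves (a) for prime $n$.

Finally, let $\sum_sv_s\ne0$.
If $\Phi$ is constant, as it is for $k=1$, then $Z=0$ by~\eqref{eq:Phi}.
Otherwise regard $z,x_1,\dots,x_{k-1}$ as independent variables.
Every root counted by $Z$ is the first coordinate of a zero of $\Phi$ whose coordinates are roots of unity.
On a torsion coset, the first coordinate either is constant or takes every value in $\bC^*$.
For a coset contained in the zero set of $\Phi$, the second option is excluded by~\eqref{eq:Phi}.
Hence $Z\le c_1(k)(2k-2)^{c_2(k)}$ by~\ref{F1}, and (a) follows from~\eqref{eq:Z}.
\end{proof}

\section{Examples and remarks}\label{sec:examples}

The example of Figure~\ref{fig:twelve} can be checked directly.
Here $v_0=v_5=1$ and $v_3=v_8=-1$.
The transfer matrix of~\eqref{eq:flux} over one period is
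\[
K^3U^{-1}K^3UK^2U^{-1}K^3UK,\qquad
K\eqdef\begin{bmatrix}2-\la&-1\\1&0\end{bmatrix},\quad
U\eqdef\begin{bmatrix}1&-\la t\\0&1\end{bmatrix}.
\]
For $\la=1$ and $\la=3$ we have $K^3=\pm I$, and for $\la=2$ we have $K^2=-I$.
In each case the factors $U^{\pm1}$ cancel and the product is $K^{12}=I$.
So $1$, $2$ and $3$ are double eigenvalues for every $t$.

Table~\ref{table:values} compares the count of~\cite{GMS2022} with the values given by Theorem~\ref{thm:examples} and Corollary~\ref{cor:sharp}.

\begin{table}[ht]
\caption{Numbers of fixed eigenvalues for some $n$.\label{table:values}}
\[
\begin{array}{|l|c|c|c|c|c|c|c|}
\hline
n&12&20&24&30&32&35&60\\\hline
\text{one varying edge}&6&10&12&15&16&18&30\\
\text{maximum outside type }A&7&11&15&15&16&18&39\\
\text{type }A&11&19&23&29&31&\text{--}&59\\\hline
\end{array}
\]
\end{table}

\begin{remark}
Proposition~\ref{prop:mult} also holds for the periodic Schr\"odinger matrices $L_\one+t\operatorname{diag}(v)$, with $\tau$ replaced by $1/(z-z^{-1})$.
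The proof of Proposition~\ref{prop:words} uses only that $\tau\ne0$.
So these matrices have exactly $\fix(v)-1$ eigenvalues in $(0,4)$ that do not depend on the coupling constant $t$, and Theorems~\ref{thm:examples} and~\ref{thm:classification} apply to this count too.
\end{remark}

\begin{remark}
At an exceptional value of $t$, the number $\com(w(t))$ can exceed $\fix(v)$ by a multiple of $n$.
Let $n\equiv2\pmod4$ and $n\ge6$.
Take the edges $0$, $1$, $(n+2)/4$ with amplitudes $a$, $-a$, $1$, where $0<a<1$.
For odd $j<n/2$ the labels are $1$, $z^2$, $-z$, and~\eqref{eq:trace} gives
\[
\tr M(z,t)-2=-a^2t^2\tau^2(1-z^2)(1-z^{-2})(1-t).
\]
Thus $(n-2)/4$ eigenvalues of $L_\one$ that are not fixed reappear at $t=1$.
The third weight is then $1/2$, the explicitly solvable value of~\cite{GMS2022}.
Because of such coincidences, Corollary~\ref{cor:sharp} does not settle the problem for every individual matrix.
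We do not know whether $\com(w)\le2n/3+C_k$ for all weights outside type $A$ when $n$ is composite and $\sum_s1/w_s=n$.
\end{remark}

\end{document}
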